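# Learning Nonlinear Dynamics with Inputs: Sharp Rollout Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-step prediction of an unknown nonexpansive dynamical system with a hidden state in $\mathbb R^d$ and adversarial inputs, assuming no spectral gap, observability or fading memory. Suppose that $k$ input coordinates enter nonlinearly, and put $p=k+(d-1)/2$. We prove that the metric entropy of $\varepsilon$-accurate $H$-step simulation, and the optimal number of inaccurate rollouts, are both $\Theta(\varepsilon^{-(d+k)}H^{p})$. The usual accounting of compounding error gives $H^{d+k}$ in place of $H^p$. Along a single trajectory of length $T$ with disturbances of total size $W$, the minimax loss of predicting $L$ steps ahead is $\Theta(\min\{T,L(T^{p/(p+1)}+W)\})$. We also determine the agnostic regret. If states are revealed after each rollout, a polynomial-time algorithm is optimal up to a logarithm. If they stay hidden, a standard cryptographic assumption rules out every polynomial rate in polynomial time, even for gradient descent on a convex function of five variables driven by one scalar input. The main tool is a small family of nonexpansive maps that shadows every nonexpansive map under every input sequence.

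## 1 Introduction

A model of a dynamical system is most useful when it can say what will happen under a proposed sequence of actions. Planning, model predictive control and model-based reinforcement learning all rest on such rollouts. We consider systems

$$x_{t+1}=f(x_t,\bar u_t)+Bu_t+w_t,\qquad y_t=h(x_t),\tag{1.1}$$

where $u_t$ is an input, $\bar u_t$ consists of its first $k$ coordinates, and $w_t$ is a disturbance. The learner sees inputs and outputs. It does not see the state, and it knows none of $f,B,h$. The case $k=0$ is the direct nonlinear analogue of a linear dynamical system (LDS). Taking $\bar u_t=u_t$ gives a general controlled system.

For linear systems, spectral filtering predicts efficiently even at the edge of stability (Hazan et al., 2017). Dogariu et al. (2025) carried this method to autonomous nonlinear systems in which $f$ and $h$ are 1-Lipschitz. Their one-step guarantee depends on a spectral gap and on an observer condition number $Q_\star$. They ask for four extensions: removing the gap, adversarial disturbances, open-loop inputs, and many-step prediction. We determine what is achievable when all four are present.

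**The cost of compounding error.** The standard analysis of a rollout adds up its one-step errors. Accuracy $\varepsilon$ over $H$ steps then calls for knowing $f$ to accuracy $\varepsilon/H$, which takes about $(H/\varepsilon)^{d+k}$ bits. We show that this is far more than necessary. Each state dimension costs only half a power of $H$, and one state dimension costs nothing.

**Our contributions.**

1. **The complexity of simulation.** The entropy and the optimal mistake bound are $\Theta(\varepsilon^{-(d+k)}H^{k+(d-1)/2})$, with no logarithmic gap (Theorem 4.1).
2. **Minimax prediction from one trajectory.** We find the exact order of the loss in the trajectory length, lookahead and total disturbance, and the exact order of the regret on arbitrary data (Theorems 4.2 and 4.3).
3. **An efficient algorithm with state feedback.** When states are revealed in hindsight, a convex method attains the optimal mistake bound up to a logarithm (Theorem 4.4).
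4. **A computational barrier.** Hiding the state changes the mistake bound by only a constant factor, yet makes learning cryptographically hard. This happens already for the nonlinear counterpart of the symmetric systems that spectral filtering was designed for (Theorem 4.5).

## 2 Related Work

### 2.1 Learning in Nonlinear Systems

**Spectral methods.** The closest work is Dogariu et al. (2025). Galanti et al. (2026) distill its predictor into an LDS. They state a one-step bound for controlled systems that have an observable linear lifting, again in terms of $Q_\star$, and leave rollout error open. These bounds can be much smaller than ours when $Q_\star$ is small, whereas ours hold over the whole nonexpansive class. Hazan et al. (2025) propose a broader program of finite-sample learnability for nonlinear and controlled systems.

**Compounding error.** Asadi et al. (2018) bound the multi-step error of Lipschitz models. At Lipschitz constant one, their bound grows linearly with the horizon. The same accounting appears in the discretizations of Dogariu et al. (2025) and Kuang et al. (2026), and in the layerwise covering bound of Sonoda et al. (2025).

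**Metric entropy.** The entropy of Lipschitz functions is due to Kolmogorov and Tikhomirov (1959). Pan et al. (2024) treat input–output maps with fading memory. Our systems need never forget, and are instead constrained by their state dimension. We know of no earlier sharp bound in the horizon for this class.

### 2.2 Sources of the Techniques

**Geometry.** The function $\Phi$ in Appendix B is, after a change of variables, the gap function of Fitzpatrick (1988) for a monotone operator. Its sublevel sets correspond to the enlargements of Burachik et al. (1997). Our entropy bound for them has the same exponent as that of Bronshtein (1976) for convex bodies.

**Online learning.** Our predictors use weighted majority (Littlestone and Warmuth, 1994) with splitting of erring hypotheses (Auer and Long, 1999). They combine medians across scales in the spirit of Liu et al. (2021), and use the chaining forecaster of Gaillard and Gerchinovitz (2015). Mistake bounds from cutting planes go back to Maass and Turán (1994). Revealing states after an episode is the hindsight observability of Lee et al. (2023).

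**Hardness.** We follow Kearns and Valiant (1994) in deriving hardness from cryptography, and we use the theorem of Barrington (1989). Grazzi et al. (2025) use products of reflections for state tracking in recurrent networks. Moving a vector by many nearby projections is a classical device (Aharonov and Vardi, 1980). Our contribution is to realize the whole computation, with exactly simulable outputs, inside one convex potential in fixed dimension.

## 3 Setting

Fix integers $d\ge2$, $m\ge1$ and $0\le k\le m$. Inputs lie in $[-1,1]^m$. Outputs are scalar; vector outputs can be predicted one coordinate at a time.

**Assumption 3.1 (Nonlinear data generator).** The system $S=(f,B,h,x_0)$ in (1.1) satisfies:

- (i) $f:\mathbb R^d\times[-1,1]^k\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ obey $\|f\|,|h|\le1$, and $\|B\|,\|x_0\|\le1$;
- (ii) $f$ is 1-Lipschitz in each of its two arguments, and $h$ is 1-Lipschitz.

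Write $\mathcal S$ for this class. Disturbances are zero except in Theorem 4.2, where $\|w_t\|\le1$.

**Rollouts.** In each episode the system restarts from $x_0$, and an adversary announces $u_0,\dots,u_{H-1}$. The learner predicts $\hat y_1,\dots,\hat y_H$ and then sees $y_1,\dots,y_H$. The episode is a *mistake* if $\max_t|\hat y_t-y_t|>\varepsilon$.

Let $\mathcal M(\varepsilon,H)$ be the minimax expected number of mistakes over arbitrarily many episodes. Let $\mathcal M_{\rm state}(\varepsilon,H)$ be the same quantity when $x_0,\dots,x_H$ are also revealed after each episode. Let $\mathcal N(\varepsilon,H)$ be the $\varepsilon$-covering number of $\mathcal S$ for the distance $\sup_u\max_{1\le t\le H}|y_t^S-y_t^{S'}|$.

**One trajectory.** Here there are no restarts. With *lookahead* $L$, the prediction $\hat y_t$ may use $u_0,\dots,u_{t-1}$ and $y_1,\dots,y_{t-L}$.

### 3.1 Notation

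Throughout,

$$D=d+k,\qquad p=k+\frac{d-1}{2},\qquad\text{so that } D<2(p+1).$$

Norms are Euclidean or operator norms, $\mathbb B$ is the closed unit ball, and $e_i$ are the coordinate vectors. *Nonexpansive* means 1-Lipschitz. All states lie in the cube $\mathcal X=[-R,R]^d$, where $R=\lceil2+2\sqrt m\rceil$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$, $O$ and $\Theta$, depend only on $d$ and $m$.

## 4 Algorithm and Main Results

**Theorem 4.1 (Simulation).** For $\varepsilon\le c$ and $H\ge C$,

$$\log\mathcal N(\varepsilon,H)\asymp\mathcal M(\varepsilon,H)\asymp\mathcal M_{\rm state}(\varepsilon,H)\asymp\varepsilon^{-D}H^{p}.$$

The proof builds a set $\mathcal F(\varepsilon,n)$ of $\exp(O(\varepsilon^{-D}n^p))$ *models* $(\hat F,\hat h,\hat x_0)$, each evolving by $\hat x_{t+1}=\hat F(\hat x_t,u_t)$. One of them drifts away from the true system by only $O(\varepsilon/n)$ per step. On a long trajectory this drift must be corrected without seeing the state. Algorithm 1 does so by trying every coordinate correction whenever an error becomes visible.

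**Algorithm 1 (Branching observers).**

1. For $0\le j\le J=\lfloor(\log_2T)/D\rfloor$, set $\varepsilon_j=2^{-j}$, $n_j=\lceil(T\varepsilon_j^D)^{1/(p+1)}\rceil$ and $\tau_j=(\sqrt d+1)\varepsilon_j$.
2. For each $j$ and each residue modulo $L$, keep a weighted pool of hypotheses, each consisting of a model and a state estimate. Start with all models in $\mathcal F(\varepsilon_j,n_j)$, at their initial states and with equal weights.
3. To predict $y_t$, roll the pools of residue $t\bmod L$ forward to time $t$. Let $q_j$ be a weighted median of $\hat h(\hat x_t)$ in pool $j$, and put $I_j=[q_j-\tau_j,q_j+\tau_j]$.
4. Predict a point of the last nonempty set among $[-1,1]\cap I_0\cap\dots\cap I_j$, $j\le J$.
5. When $y_t$ is revealed, update these pools. Replace each hypothesis with $|\hat h(\hat x_t)-y_t|>\tau_j$ by $2d$ copies with states $\hat x_t\pm\varepsilon_je_i$. Give each copy $1/(4d)$ of the original weight.

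**Theorem 4.2 (Prediction).** Let $T\ge C$, $1\le L\le T$ and $W\ge0$. Over all $S\in\mathcal S$, all inputs, and all disturbances with $\sum_t\|w_t\|\le W$,

$$\inf_{\rm learner}\ \sup\ \mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2\asymp\min\Big\{T,\ L\big(T^{p/(p+1)}+W\big)\Big\}.$$

Algorithm 1 attains this bound without knowing $W$.

**Theorem 4.3 (Agnostic regret).** Let $L=1$ and $T\ge C$. Let the inputs and the labels $y_t\in[-1,1]$ be arbitrary, and let $y^S_t$ be the output of $S$ on those inputs. Then

$$\inf_{\rm learner}\ \sup\ \mathbb E\Big[\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{S\in\mathcal S}\sum_{t=1}^T(y_t^S-y_t)^2\Big]\asymp T^{1-\frac{2}{2d+3k+1}}.$$

*Remark.* For $x_{t+1}=f(x_t)+Bu_t$, the one-step loss is $\Theta(T^{(d-1)/(d+1)})$ and the regret is $\Theta(T^{(2d-1)/(2d+1)})$. All lower bounds hold when the output is known to be the first coordinate of the state. For $k\ge1$ they also hold with $B=0$.

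Algorithm 1 is not efficient. The next two results show that the hidden state is the cause.

**Theorem 4.4 (State feedback).** Let $\varepsilon\le c$, and suppose that states are revealed after each episode. A deterministic learner using $\mathrm{poly}(H/\varepsilon)$ arithmetic operations per episode makes $O(\varepsilon^{-D}H^p\log(H/\varepsilon))$ mistakes.

**Theorem 4.5 (Hardness).** Assume that weak pseudorandom functions exist in $\mathsf{NC}^1$ (Assumption C.2). Consider the systems in $\mathcal S$ of the form

$$x_{t+1}=x_t-\nabla V(x_t)+u_te_1,\qquad y_t=\langle e_1,x_t\rangle,\qquad x_t\in\mathbb R^5,\ u_t\in[-1,1],\tag{4.1}$$

where $V$ is convex with 1-Lipschitz gradient. (The output is clipped to $[-1,1]$, which has no effect on the hard instances.) For every $\beta>0$, no $\mathrm{poly}(T)$-time learner has expected one-step loss $O(T^{1-\beta})$ on this class. For $\varepsilon=1/2500$, no learner running in $\mathrm{poly}(H)$ time per episode has an expected mistake bound of $\mathrm{poly}(H)$.

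Without a time limit, the systems (4.1) can be learned with loss $O(T^{2/3})$ and, at this accuracy, with $O(H^2)$ mistakes.

## 5 Proof Overview

The upper bounds rest on the following statement.

**Theorem 5.1 (Shadowing net).** For $0<\varepsilon\le1$ and $n\ge1$ there is a set $\mathcal G$ of nonexpansive maps $\mathbb R^d\to\mathbb B$, with $\log|\mathcal G|\lesssim\varepsilon^{-d}n^{(d-1)/2}$, that has the following property. For every nonexpansive $f:\mathbb R^d\to\mathbb B$, some $g\in\mathcal G$ satisfies

$$\|f(x)-g(x')\|\le\max\{\|x-x'\|,\varepsilon\}+\varepsilon/n\qquad\text{for all }x,x'\in\mathcal X.$$

The full proofs are in the appendices. The argument has four steps.

1. **Errors add in squares.** Suppose that nonexpansive maps $f$ and $g$ agree at a point $z$ within distance $r$ of the midpoint of $x$ and $x'$. The parallelogram law gives
$$\|f(x)-g(x')\|^2\le(\|x-z\|+\|z-x'\|)^2\le\|x-x'\|^2+4r^2.$$
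So maps that agree on an $r$-net of a convex state space produce rollouts within $2r\sqrt H$ of each other. Mesh $\varepsilon/\sqrt H$ therefore suffices.

2. **Walls suffice.** Only gaps of length comparable to $\varepsilon$ or more need to be controlled. A segment this long crosses one of $O(1/\varepsilon)$ fixed hyperplanes near its middle. The fine net is needed only on these hyperplanes, which saves a dimension.

3. **A constant number of bits per point.** Storing $f(z)$ accurately would cost a logarithm. We store instead any $\theta_z$ that is compatible with all the Lipschitz constraints of $f$, up to a small slack. The admissible values form a convex body. Its shape changes by a bounded factor between neighboring points and scales, so it can be encoded from coarse to fine.

4. **A matching construction.** We use $d-1$ coordinates as an address and the last as an accumulator. An accumulator that leaks at rate $1/H$ may depend on the address with slope about $1/\sqrt H$ and remain nonexpansive. Addresses $\varepsilon/\sqrt H$ apart can then store independent bits, each amplified to size $\varepsilon$ in $H$ steps.

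## 6 Discussion

**Simulation is cheaper than identification.** The models in our cover need not be $\varepsilon/H$-close to $f$ in one step. They are accurate over long horizons because their errors cannot keep pointing along the gap between the two trajectories. For $k=0$, this reduces the description length from $(H/\varepsilon)^d$ to $H^{(d-1)/2}/\varepsilon^d$.

**A convex criterion for rollouts.** The learner of Theorem 4.4 requires each observed transition to be Lipschitz-compatible with the model at every wall point, including points far from the data. These constraints are convex, and they certify the whole rollout.

**Symmetry does not ensure tractability.** If $V$ is quadratic, the recursion (4.1) is an LDS with spectrum in $[0,1]$. Spectral filtering learns it efficiently in every dimension. For general convex $V$, the Jacobian is still symmetric with spectrum in $[0,1]$ wherever it exists. By Theorem 4.5, efficient polynomial rates for driven nonlinear systems need a stronger hypothesis, such as a bound on $Q_\star$.

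## 7 Conclusions

Nonexpansiveness alone makes controlled, partially observed systems learnable at polynomial rates. The exponents $D$ and $p$ determine the entropy, mistake bound, multi-step loss and regret up to constants. Access to the state does not change the order of the mistake bound, but it separates efficient learning from cryptographic hardness.

## 8 Future Work

We treat the dimension as fixed and have not optimized the constants. We do not know the smallest dimension in which Theorem 4.5 holds. Disturbances are charged adversarially here, and competing with the optimal filter under persistent stochastic noise is a different problem. It would also be useful to find a nonlinear observability condition under which Theorem 4.4 survives without state feedback.

## A Analysis

### A.1 The Shadowing Net

Fix $0<\varepsilon\le1$ and $n\ge1$. Put $\beta=\varepsilon/(6\sqrt d)$, and let $r$ be the largest power of $1/2$ with $r\le\varepsilon/(12\sqrt{dn})$. A *wall* is a nonempty set $\mathcal X\cap\{x^{(i)}=b\}$ with $b\in\beta\mathbb Z$. Its *$r$-grid* consists of its points whose other coordinates lie in $r\mathbb Z$.

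Let $Z$ be the union of these grids. There are $O(1/\varepsilon)$ walls, so

$$|Z|\lesssim\varepsilon^{-1}r^{-(d-1)}\asymp\varepsilon^{-d}n^{(d-1)/2}.$$

**Lemma A.1.** For all $x,x'\in\mathcal X$ there is $z\in Z$ with

$$\sqrt{\|x-z\|^2+r^2}+\sqrt{\|x'-z\|^2+r^2}\le\max\{\|x-x'\|,\varepsilon\}+\varepsilon/n.$$

*Proof.* Let $\rho=\|x-x'\|$. If $\rho<\varepsilon/2$, take $z\in Z$ within $\beta+r\sqrt d/2$ of $x$. The left side is then at most $\rho+2\beta+(\sqrt d+2)r\le\varepsilon$.

If $\rho\ge\varepsilon/2$, some coordinate changes by at least $\rho/(3\sqrt d)\ge\beta$ along the middle third of $[x,x']$. That third therefore meets a wall at a point $q$. Choose $z\in Z$ such that $v=z-q$ has norm at most $r\sqrt d/2$.

Put $e=(x'-x)/\rho$, $a=\|q-x\|$ and $b=\|x'-q\|$. The inequality $\sqrt{a^2+s}\le a+s/(2a)$ gives

$$\sqrt{\|x-z\|^2+r^2}\le a+\langle e,v\rangle+\frac{\|v\|^2+r^2}{2a},\qquad\sqrt{\|x'-z\|^2+r^2}\le b-\langle e,v\rangle+\frac{\|v\|^2+r^2}{2b}.$$

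Since $a+b=\rho$ and $a,b\ge\rho/3$, the sum is at most $\rho+3dr^2/\rho\le\rho+\varepsilon/n$. ∎

**Lemma A.2.** For each wall there is a set of at most $\exp(Cr^{-(d-1)})$ tables $(\theta_z)$, indexed by its $r$-grid, with the following property. For every nonexpansive $f:\mathbb R^d\to\mathbb B$, one of the tables satisfies

$$\|\theta_z-f(x)\|^2\le\|z-x\|^2+r^2\qquad\text{for all grid points }z\text{ and all }x\in\mathbb R^d.$$

The proof is in Appendix B.

*Proof of Theorem 5.1.* Assign to each nonexpansive $f:\mathbb R^d\to\mathbb B$ one valid table on every wall. There are at most $\exp(C\varepsilon^{-1}r^{-(d-1)})$ assignments. Let $\mathcal G$ contain one map for each assignment that occurs.

Suppose that $f$ and $g$ have the same assignment. Given $x,x'$, take $z$ from Lemma A.1. Then $\|f(x)-g(x')\|\le\|f(x)-\theta_z\|+\|\theta_z-g(x')\|$, and the two lemmas give the claim. ∎

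### A.2 Simulation

Fix an $(\varepsilon/n)$-net $\mathcal A$ of $[-1,1]^k$ of size $O((n/\varepsilon)^k)$. Let $a(u)$ be a point of $\mathcal A$ nearest to $\bar u$. A model in $\mathcal F(\varepsilon,n)$ consists of:

- a transition $\hat F(x,u)=g_{a(u)}(x)+\hat Bu$, where each $g_a\in\mathcal G$ and $\hat B$ comes from an $\varepsilon/(n\sqrt m)$-net of the matrices of norm at most one;
- a sensor $\hat h$ from an $\varepsilon$-net, in the supremum norm on $\mathcal X$, of the 1-Lipschitz functions $\mathbb R^d\to[-1,1]$;
- an initial state $\hat x_0$ from an $\varepsilon$-net of $\mathbb B$.

The sensor net can be chosen of size $\exp(O(\varepsilon^{-d}))$ (Kolmogorov and Tikhomirov, 1959). Hence

$$\log|\mathcal F(\varepsilon,n)|\lesssim(n/\varepsilon)^k\varepsilon^{-d}n^{(d-1)/2}+\varepsilon^{-d}+\log(2n/\varepsilon)\lesssim\varepsilon^{-D}n^p.\tag{A.1}$$

Apply Theorem 5.1 to each $f(\cdot,a)$. This shows that every system has a *faithful* model, meaning one with $\|\hat x_0-x_0\|\le\varepsilon$, with $|\hat h-h|\le\varepsilon$ on $\mathcal X$, and with

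$$\|f(x,\bar u)+Bu-\hat F(\hat x,u)\|\le\max\{\|x-\hat x\|,\varepsilon\}+3\varepsilon/n\qquad(x,\hat x\in\mathcal X).\tag{A.2}$$

*Proof of Theorem 4.1, upper bounds.* Take $n=H$. By (A.2), a faithful model has state error at most $4\varepsilon$ and output error at most $5\varepsilon$ up to time $H$. Systems sharing a faithful model are thus within distance $10\varepsilon$. Rescaling $\varepsilon$ in (A.1) bounds $\log\mathcal N$.

Next, start from an $\varepsilon$-cover and predict the coordinatewise median of its surviving members. Discard any member that errs by more than $\varepsilon$. Each mistake discards at least half of the survivors, and one member is never discarded. Thus $\mathcal M_{\rm state}\le\mathcal M\le\log_2\mathcal N$. Appendix C.1 gives the matching lower bound on $\mathcal M_{\rm state}$. ∎

### A.3 One Trajectory

For $T^{-1/D}\le\varepsilon\le1$, put

$$n(\varepsilon)=\lceil(T\varepsilon^D)^{1/(p+1)}\rceil,\qquad E(\varepsilon)=T^{p/(p+1)}\varepsilon^{-D/(p+1)}.$$

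Both $\log|\mathcal F(\varepsilon,n(\varepsilon))|$ and $T/n(\varepsilon)$ are $O(E(\varepsilon))$.

*Proof of Theorem 4.2, upper bound.* Fix one pool, with parameters $\varepsilon=\varepsilon_j$ and $n=n_j$. After being used at time $t$, it is next used at time $t+L$, when $y_t$ is available. Its state estimates have norm at most $2+\sqrt m$, so they lie in $\mathcal X$.

Say that the pool *misses* at time $t$ if $y_t\notin I_j$. At a miss, hypotheses carrying at least half of the weight are split. The total weight is then multiplied by at most $3/4$. It never increases.

Follow a faithful model, and at each split follow the copy closest to $x_t$. Let $\Psi=\max\{\|\hat x_t-x_t\|,\varepsilon\}$, which starts at $\varepsilon$. By (A.2), a time step increases $\Psi$ by at most $3\varepsilon/n+\|w_t\|$.

If this hypothesis is split, then $\rho=\|\hat x_t-x_t\|>\sqrt d\,\varepsilon$. Correcting the largest coordinate of the error leaves squared distance at most

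$$\rho^2-2\varepsilon\rho/\sqrt d+\varepsilon^2\le\big(\rho-\varepsilon/(2\sqrt d)\big)^2.$$

Since $d\ge2$, we have $\rho-\varepsilon/(2\sqrt d)\ge\varepsilon$. So $\Psi$ falls by at least $\varepsilon/(2\sqrt d)$.

The number $s$ of splits along this line is therefore $O(T/n+W/\varepsilon)$. Its final weight is a fraction $(4d)^{-s}/|\mathcal F(\varepsilon,n)|$ of the initial total. It follows that the pool misses $O(E(\varepsilon)+W/\varepsilon)$ times.

If $j$ is the first scale to miss at time $t$, then $|\hat y_t-y_t|\lesssim\varepsilon_j$. Indeed, for $j\ge1$ both points lie in $I_{j-1}$, and for $j=0$ both lie in $[-1,1]$. If no scale misses, the error is $O(\varepsilon_J)$. Summing over scales and residues gives

$$\sum_t(\hat y_t-y_t)^2\lesssim L\sum_{j=0}^J\big(\varepsilon_j^2E(\varepsilon_j)+\varepsilon_jW\big)+T^{1-2/D}\lesssim L\big(T^{p/(p+1)}+W\big),$$

where we used $D<2(p+1)$ twice. The loss is also at most $4T$. ∎

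*Proof of Theorem 4.3, upper bound.* Let $\mathcal V(\varepsilon)$ be the following set of forecasters. Run a model in $\mathcal F(\varepsilon,n(\varepsilon))$. At each multiple of $n(\varepsilon)$, add to its state a prescribed vector from an $\varepsilon$-net of $4\varepsilon\mathbb B$ of size $O(1)$.

Then $\log|\mathcal V(\varepsilon)|\lesssim E(\varepsilon)$. By (A.2), for every system and input sequence, some member stays within $5\varepsilon$ of $y^S_t$ for all $t\le T$.

Put $\gamma=T^{-1/(2p+2+D)}$, so that $E(\gamma)=T\gamma^2$. Let $\gamma_j=2^{-j}\gamma$ for $0\le j\le J$, where $J$ is the last index with $\gamma_J\ge T^{-1/D}$. For $j\ge1$, let $\mathcal E_j$ consist of the differences $v-v'$ with $v\in\mathcal V(\gamma_j)$ and $v'\in\mathcal V(\gamma_{j-1})$, clipped to $[-15\gamma_j,15\gamma_j]$. By telescoping, $y^S$ is within $5\gamma_J$ of a member of $\mathcal V(\gamma)$ plus one member of each $\mathcal E_j$.

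We use two standard bounds for $N$ experts (Cesa-Bianchi and Lugosi, 2006, Chapters 2 and 3). Exponential weights has regret $O(b\sqrt{T\log N})$ for linear losses bounded by $b$. It has regret at most $8\log N$ for square loss on $[-1,1]$.

For each $v\in\mathcal V(\gamma)$, form a prediction $\tilde y_t$ equal to $v_t$ plus one weighted average from each $\mathcal E_j$. Update the weights at each level by exponential weights, charging a member with current value $\delta$ the loss $2(\tilde y_t-y_t)\delta=O(\gamma_j)$. By convexity of the square loss, the regret against $v$ plus any fixed members of the $\mathcal E_j$ is at most

$$C\sum_j\gamma_j\sqrt{TE(\gamma_j)}\lesssim\gamma\sqrt{TE(\gamma)}=T\gamma^2.$$

The sum is geometric because $D<2(p+1)$.

Now clip these predictions to $[-1,1]$ and aggregate over $v$. This adds $O(E(\gamma))=O(T\gamma^2)$. The final approximation adds $O(T\gamma_J)=O(T^{1-1/D})=O(T\gamma^2)$. Since $2p+2+D=2d+3k+1$, the bound follows. ∎

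### A.4 State Feedback

We need an approximate form of Kirszbraun's extension theorem.

**Lemma A.3.** Suppose that $\theta_z\in2\mathbb B$ and $\|\theta_z-\theta_{z'}\|\le\|z-z'\|+\tau$ for all $z,z'\in Z$. Then for every $x$ there is $v\in2\mathbb B$ with $\|v-\theta_z\|\le\|x-z\|+\tau$ for all $z\in Z$.

*Proof.* Let $z,z'$ be independent samples from any distribution on $Z$, and put $v=\mathbb E\theta_z$. Then

$$\mathbb E\|v-\theta_z\|^2=\tfrac12\mathbb E\|\theta_z-\theta_{z'}\|^2\le\tfrac12\mathbb E\|z-z'\|^2+\tau\,\mathbb E\|z-z'\|+\tau^2\le\mathbb E(\|x-z\|+\tau)^2.$$

The function $\mathbb E[\|v-\theta_z\|^2-(\|x-z\|+\tau)^2]$ is convex in $v$ and linear in the distribution. The minimax theorem gives one $v\in2\mathbb B$ that works for all distributions. ∎

*Proof of Theorem 4.4.* We obtain accuracy $10\varepsilon$; rescaling gives the theorem. Take $Z$ and $\mathcal A$ with $n=H$, and put $\delta=\varepsilon/H$.

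The learner keeps a vector $\psi=((\theta_{z,a}),(\hat h_z),\hat B,\hat x_0)$ of dimension $Q=O(\varepsilon^{-D}H^p)$. Let $\psi^\star$ have entries $f(z,a)$, $h(z)$, $B$ and $x_0$. Every $\psi$ within Euclidean distance $\delta/\sqrt m$ of $\psi^\star$ satisfies

$$\|\theta_{z,a}\|,\|\hat B\|,\|\hat x_0\|\le2,\qquad\|\theta_{z,a}-\theta_{z',a}\|\le\|z-z'\|+2\delta.\tag{A.3}$$

In every episode, for all $z$ and $t$, it also satisfies

$$\|\hat x_0-x_0\|\le\delta,\quad\|x_{t+1}-\hat Bu_t-\theta_{z,a(u_t)}\|\le\|x_t-z\|+3\delta,\quad|\hat h_z-y_t|\le\|x_t-z\|+\delta.\tag{A.4}$$

All these constraints are convex in $\psi$.

Given $\psi$ satisfying (A.3), roll out $\hat x_{t+1}=v_t+\hat Bu_t$, where $v_t\in2\mathbb B$ satisfies

$$\|v_t-\theta_{z,a(u_t)}\|\le\|\hat x_t-z\|+3\delta\qquad\text{for all }z\in Z.$$

By Lemma A.3, this convex problem is feasible with slack $\delta$, so it can be solved in polynomial time. The estimates stay in $\mathcal X$. Predict $\hat y_t=\hat h_z$ for the $z\in Z$ nearest to $\hat x_t$. By Lemma A.1, this $z$ is within $\varepsilon$ of $\hat x_t$.

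If (A.4) holds in the episode, Lemma A.1 gives

$$\|x_{t+1}-\hat x_{t+1}\|\le\min_{z\in Z}\big(\|x_t-z\|+\|\hat x_t-z\|\big)+6\delta\le\max\{\|x_t-\hat x_t\|,\varepsilon\}+7\delta.$$

The state error is then at most $8\varepsilon$ and the output error at most $10\varepsilon$. Hence every mistake exposes a violated constraint in (A.4). Its subgradient separates $\psi$ from the ball of radius $\delta/\sqrt m$ about $\psi^\star$.

We now use the cutting-plane method of Vaidya (1996). Given a separation oracle for a convex subset of $[-3,3]^Q$ that contains a ball of radius $s$, it queries a point of the set within $O(Q\log(Q/s))$ calls, using polynomial work per call.

Run it on the ball about $\psi^\star$. If a query violates (A.3), return a cut immediately. Otherwise predict with that query until a mistake supplies a cut. The number of mistakes is at most the number of calls, which is $O(Q\log(H/\varepsilon))$. ∎

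## B Proof of Lemma A.2

Call $(v,A)$ a *sketch* of a convex body $G\subset\mathbb R^d$ if $v\in G$, the matrix $A$ is invertible, and

$$A\mathbb B\subset G-G\subset2d\,A\mathbb B.$$

**A finite alphabet.** Put $\Lambda=4d^3$, and consider the convex bodies with $G\subset\Lambda\mathbb B$ and $G-G\supset\Lambda^{-1}\mathbb B$. By Blaschke's selection theorem, they form a compact set in the Hausdorff metric.

By John's theorem, each has a sketch in which $v$ is interior to $G$ and both inclusions hold with room to spare. The same pair is then a sketch of all nearby convex bodies. So there is a finite set $\mathcal K$, depending only on $d$, that contains a sketch of every such body.

**The admissible values.** Given $f$, define

$$\Phi(z,v)=\sup_{x\in\mathbb R^d}\big(\|v-f(x)\|^2-\|z-x\|^2\big),\qquad G_s(z)=\{v:\Phi(z,v)\le s^2\},\qquad\Delta_s(z)=G_s(z)-G_s(z).$$

We must encode a point of $G_r(z)$ for every $z$ in the $r$-grid.

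We have $\Phi(z,f(z))=0$ and $\Phi(z,v)\ge\|v-f(z)\|^2$. Thus $G_s(z)$ is a compact convex subset of $f(z)+s\mathbb B$. For $s\le1$ it contains $f(z)+(s^2/5)\mathbb B$, because the range of $f$ has diameter at most 2.

The function $\Phi(z,v)+\|z\|^2$ is a supremum of jointly convex functions. Therefore

$$\Phi\Big(\frac{z'+z''}2,\frac{v'+v''}2\Big)\le\frac{\Phi(z',v')+\Phi(z'',v'')}2+\frac{\|z'-z''\|^2}4.\tag{B.1}$$

We record two comparisons. First, contracting towards $f(z)$ and using convexity in $v$ gives

$$\Delta_{\lambda s}(z)\subset\lambda^2\Delta_s(z)\qquad(\lambda\ge1).\tag{B.2}$$

Second, suppose that $\|z-z'\|\le s\sqrt d/2$. Apply (B.1) with $z''=2z-z'$ and $v''=f(z'')$. It shows that $(G_s(z')+f(z''))/2\subset G_{s\sqrt d}(z)$. Together with (B.2), this gives

$$\Delta_s(z')\subset2d\,\Delta_s(z).\tag{B.3}$$

The same holds with $z$ and $z'$ exchanged.

**Encoding.** For $s=1,\frac12,\dots,r$, we encode a sketch of $G_s(z)$ at every point of the wall's $s$-grid. For $s=1$, the bounds above show that a sketch can be taken from $\mathcal K$.

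Each point $z$ of the $(s/2)$-grid is the midpoint of two points $z',z''$ of the $s$-grid, possibly equal, within $s\sqrt d/2$ of $z$. Fix them independently of $f$. Let $(v',A')$ and $(v'',A'')$ be their sketches, and put $\bar v=(v'+v'')/2$.

By (B.1), $\Phi(z,\bar v)\le s^2+ds^2/4\le ds^2$. So both $\bar v$ and $G_{s/2}(z)$ lie in $G_{s\sqrt d}(z)$. By (B.2) and (B.3),

$$G_{s/2}(z)-\bar v\subset\Delta_{s\sqrt d}(z)\subset2d^2\Delta_s(z')\subset4d^3A'\mathbb B,\qquad A'\mathbb B\subset\Delta_s(z')\subset8d\,\Delta_{s/2}(z).$$

Since $8d\le\Lambda$, the body $(A')^{-1}(G_{s/2}(z)-\bar v)$ has a sketch $(\tilde v,\tilde A)\in\mathcal K$. Then $(\bar v+A'\tilde v,\ A'\tilde A)$ is a sketch of $G_{s/2}(z)$.

Each sketch is thus determined by earlier sketches and one symbol of $\mathcal K$, through a rule that does not involve $f$. Since $d\ge2$, the total number of symbols is $\sum_s(2R/s+1)^{d-1}=O(r^{-(d-1)})$. The first components of the sketches at scale $r$ form the required table. ∎

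## C Lower Bounds

### C.1 Statistical Lower Bounds

Put $\kappa=1/(20\sqrt d)$.

**Lemma C.1.** Let $0<\varepsilon\le\kappa/2$, and let $n\ge1$ be an integer. There are $N\gtrsim\varepsilon^{-D}n^p$, a number $\eta\in[\varepsilon/5,\varepsilon/2]$, numbers $b_1,\dots,b_N\in[-\frac12,-\frac14]$, and systems $S_\sigma\in\mathcal S$ indexed by $\sigma\in\{0,1\}^N$, with the following property.

For each $i\le N$ and $\ell\ge1$ there is an input word of length $(d+1)n+3+\ell$, independent of $\sigma$, called a *probe of $i$*. In any concatenation of probes started from $x_0$:

- (a) the last $\ell$ outputs of a probe of $i$, called its *window*, equal $b_i+\eta\sigma_i$;
- (b) the outputs before that window depend on $\sigma$ only through the bits of earlier probes;
- (c) the states depend on $\sigma$ only through the bits that are probed.

*Proof.* **Storing the bits.** Put $\mu=1/(2n)$. On triples $(s,z,a)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^k$, use the metric

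$$\varrho=\frac{\|\Delta s\|}{2\sqrt\mu}+\frac{|\Delta z|}2+\frac{\|\Delta a\|}{\mu}.$$

A *cell* is a set $\{\bar s\}\times[\bar z,\bar z+\varepsilon]\times\{\bar a\}$, where

$$\bar s\in(2\varepsilon\sqrt\mu\,\mathbb Z\cap[0,\kappa])^{d-1},\qquad\bar z\in3\varepsilon\mathbb Z\cap[0,\kappa/2],\qquad\bar a\in(\varepsilon\mu\mathbb Z\cap[0,\kappa])^k.$$

There are $N\gtrsim\varepsilon^{-D}n^p$ cells, and distinct cells are at distance at least $\varepsilon$. Define

$$\varphi_\sigma=\max_i\ \sigma_i\big(\varepsilon-\varrho(\cdot,\text{cell }i)\big)_+.$$

This function is 1-Lipschitz for $\varrho$, takes values in $[0,\varepsilon]$, and equals $\varepsilon\sigma_i$ on cell $i$.

**The system.** A state is in *mode* $j$ if it equals $c_je_1+(s;z)$ with $(s;z)\in[0,\kappa]^{d-1}\times[0,\kappa]$. On such states, $f$ takes the following values.

| mode $j$ | $c_j$ | $f_j(s,z,a)$ |
|---|---|---|
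| shift | $0$ | $(0,s_1,\dots,s_{d-2};\ z)$ |
| fire | $1/4$ | $(0;\ (1-\mu)z+\mu\varphi_\sigma(s,z,a))$ |
| pull | $1/2$ | $(0;\ (1-\mu)z+\mu s_1)$ |
| set | $3/4$ | $(0;\ s_1)$ |
| read | $-1/4$ | $(z,0,\dots,0;\ 0)$ |
| hold | $-1/2$ | $(s_1,0,\dots,0;\ 0)$ |

All values lie in $[0,\kappa]^d$, so they have norm at most $1/20$. Each $f_j$ is 1-Lipschitz in $(s,z)$ and in $a$. This is immediate except in fire mode. There the increment is at most

$$(1-\mu/2)|\Delta z|+(\sqrt\mu/2)\|\Delta s\|+\|\Delta a\|,$$

and $(1-\mu/2)^2+\mu/4\le1$.

To extend $f$ to $\mathbb R^d$, let $P_jx$ be the point of $[0,\kappa]^d$ nearest to $x-c_je_1$. Let $\tau_j(x)$ be the distance from $x^{(1)}$ to $[c_j,c_j+\kappa]$. Set

$$f(x,a)=\sum_j\cos\big(\min\{20\tau_j(x),\pi/2\}\big)\,f_j(P_jx,a).$$

The map $x\mapsto(P_jx,\tau_j(x))$ is nonexpansive. So is $(v,\tau)\mapsto\cos(\min\{20\tau,\pi/2\})v$ on $\{\|v\|\le1/20,\ \tau\ge0\}$, by differentiation and Cauchy–Schwarz. The summands are supported on disjoint slabs, because $2\cdot\pi/40<1/4-\kappa$. Hence $f$ satisfies Assumption 3.1.

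Take $Bu=u^{(1)}e_1$ and $x_0=c_{\rm hold}e_1$. Let $h$ be the first coordinate clipped to $[-1,1]$.

**The probe.** Let cell $i$ have parameters $(\bar s,\bar z,\bar a)$. A scalar input below means the value of $u^{(1)}$, with all other coordinates zero. Start from any state in hold mode.

1. Apply $0$ and then $c_{\rm set}+\bar z$. The state passes through shift mode into set mode.
2. Repeat the following $n$ times.
   - Apply $\bar s_{d-1},\dots,\bar s_2,\ c_{\rm fire}+\bar s_1$. These $d-1$ inputs lead to fire mode with $s=\bar s$.
   - Apply the vector $(\bar a,0)$. This leads to shift mode.
   - Apply $c_{\rm pull}+(2-\mu)\bar z$. This leads to pull mode.
3. Apply $c_{\rm read}$ once, and then $c_{\rm hold}$ a total of $\ell$ times.

Write the last coordinate after $j$ fire and pull steps as $\bar z+\zeta_j$, so that $\zeta_0=0$. As long as $\zeta_j\in[0,\varepsilon]$,

$$\zeta_{j+1}=(1-\mu)^2\zeta_j+\mu(1-\mu)\varepsilon\sigma_i.$$

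By induction $\zeta_j\in[0,\varepsilon/2]$ for all $j$. Thus $\zeta_n=\eta\sigma_i$, where

$$\eta=\varepsilon\,\frac{1-\mu}{2-\mu}\big(1-(1-\mu)^{2n}\big)\in[\varepsilon/5,\varepsilon/2].$$

This proves (a), with $b_i=\bar z-1/2$. The first output of a probe is determined by the preceding window or by $x_0$. Every other output outside the window equals the preceding $u^{(1)}$. This proves (b). During the probe, $\varphi_\sigma$ is evaluated only on cell $i$, which proves (c). ∎

If $k\ge1$, the halved state obeys $x\mapsto\frac12(f(2x,\bar u)+u^{(1)}e_1)$. This system lies in $\mathcal S$ and has $B=0$. So the bounds below also hold for that subclass, with different constants.

*Proof of Theorem 4.1, lower bound.* Use Lemma C.1 at scale $15\varepsilon$ with $n=\lfloor(H-4)/(d+1)\rfloor$. Choose $\ell$ so that a probe has length $H$. Draw $\sigma$ uniformly, and probe $i$ in episode $i$.

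By (c), the learner has no information about $\sigma_i$ before this episode, even with state feedback. The two possible final outputs differ by $\eta\ge3\varepsilon$. Each episode is therefore a mistake with probability at least $1/2$, and $\mathcal M_{\rm state}\ge N/2$. ∎

*Proof of Theorem 4.2, lower bound.* Take $\varepsilon=\kappa/2$, $n=\lceil T^{1/(p+1)}\rceil$ and $\ell=\min\{L,\lfloor T/2\rfloor\}$. Draw $\sigma$ uniformly. Since $N\gtrsim T/n$, we can probe at least $c\min\{T/n,T/\ell\}$ distinct bits in time $T$.

By (b) and $\ell\le L$, all predictions in a window are independent of the bit being probed. Each window costs at least $\ell\eta^2/4$ in expectation. The total is at least $c\min\{T,LT^{p/(p+1)}\}$.

For the disturbance term we may assume $W\ge1$. Let $f$ be the projection onto $\mathbb B$, with $B=0$, $x_0=0$ and the same sensor. At times $0,L,2L,\dots$, use a disturbance of norm at most $1/2$ to move the state to a fresh uniform point of $\{0,e_1/2\}$. Do this $\min\{\lfloor2W\rfloor,\lfloor T/L\rfloor\}$ times. Each time costs at least $L/16$ in expectation, for a total of at least $c\min\{T,LW\}$. ∎

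*Proof of Theorem 4.3, lower bound.* Take $\varepsilon=T^{-1/(2p+2+D)}$, $n=\lceil\varepsilon^{-2}\rceil$ and $\ell=\lceil1/(16\eta^2)\rceil$. Then $N\gtrsim T\varepsilon^2$, and a probe has length $O(\varepsilon^{-2})$. So we can probe at least $cT\varepsilon^2$ distinct bits.

In window $i$, use the labels $b_i+\eta/2+\xi_t/4$, where the $\xi_t$ are independent uniform signs. Set $\sigma_i=1$ if these signs have nonnegative sum, and set all other bits to zero. Outside the windows, use the outputs of $S_\sigma$ as labels. By (b), they reveal no future signs.

In each window the learner's expected loss is at least $\ell/16$. The loss of $S_\sigma$ is $\ell/16-\frac\eta4|\sum_t\xi_t|+\ell\eta^2/4$. Put $\tau=\eta\sqrt\ell\in[\frac14,\frac12]$. Khintchine's inequality $\mathbb E|\sum_t\xi_t|\ge\sqrt{\ell/2}$ shows that the expected regret per window is at least $\tau/(4\sqrt2)-\tau^2/4\ge1/40$. Elsewhere $S_\sigma$ has zero loss. The expected regret is thus at least $cT\varepsilon^2$. ∎

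### C.2 Computational Lower Bounds

**Assumption C.2.** There are keyed functions $F_K:\{0,1\}^\lambda\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log\lambda)$, with the following property. For a random key, no randomized polynomial-time algorithm distinguishes polynomially many pairs $(a,F_K(a))$, with independent uniform $a$, from pairs with independent uniform labels.

This follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

*Proof of Theorem 4.5.* Notation in this proof is local, and $\lambda$ is large.

**Step 1: reflections.** By Barrington's theorem for the group $A_5$, the function $F_K$ has a program of polynomial length in which each instruction selects a group element according to one bit of $a$. The product is the identity if $F_K(a)=0$, and a fixed element of order five otherwise. By cycling through all variables and inserting identity instructions, we make the length and variable order independent of $K$.

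Represent $A_5$ by the rotations of the icosahedron. Let $v\in\mathbb R^3$ be a unit vector perpendicular to the axis of that element of order five. Every rotation is a product of two reflections. We obtain a polynomial length $J\ge\lambda$, public indices $i(1),\dots,i(J)$, and secret unit vectors $\omega_{j,b}\in\mathbb R^3$.

Let $\Pi(a)$ be the product of the reflections with normals $\omega_{j,a_{i(j)}}$. Then $\langle v,\Pi(a)v\rangle=1$ if $F_K(a)=0$. Otherwise it is at most $\cos(2\pi/5)<1/3$.

**Step 2: projections.** Embed $\mathbb R^3$ in $\mathbb R^4$ with unit normal $e$, and put $M=1000J$. For a unit vector $\omega\in\mathbb R^3$, project successively onto the hyperplanes with normals

$$\cos(\pi l/M)\,e+\sin(\pi l/M)\,\omega,\qquad l=1,\dots,M.$$

This fixes vectors perpendicular to $e$ and $\omega$, and sends $\omega$ to $-\cos^M(\pi/M)\,\omega$. On $\mathbb R^3$ it is therefore within $5/M$ of the reflection with normal $\omega$.

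List the normals for all triples $(j,b,l)$, in a public order, as $\nu_1,\dots,\nu_A$, where $A=2JM$. Put $\delta=A^{-7}$, $\mu=A^{-11}$ and $n=A^9$. The contraction $\Gamma_i=((1+\mu)I+\delta\nu_i\nu_i^\top)^{-1}$ satisfies

$$\|\Gamma_i^n-(I-\nu_i\nu_i^\top)\|\le\max\{\mu n,1/(\delta n)\}=A^{-2}.$$

Let $\kappa=1/50$. Starting from $\kappa v$, apply the $JM$ matrices $\Gamma_i^n$ selected by $a$. By telescoping, the result $z$ is within $\kappa(5J/M+JM/A^2)\le\kappa/100$ of $\kappa\Pi(a)v$. Hence $\|z\|\le\kappa$ and

$$\langle v,z\rangle\ge0.99\kappa\ \text{ if }F_K(a)=0,\qquad\langle v,z\rangle\le0.35\kappa\ \text{ if }F_K(a)=1.\tag{C.1}$$

**Step 3: one convex potential.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals 1 near 0. Put $\alpha_i=(i-\frac12)\kappa/A$ and

$$Q(\xi)=\mu I+\delta\sum_i\chi\big((\xi-\alpha_i)A/\kappa\big)\nu_i\nu_i^\top.$$

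On the unit ball of $\mathbb R\times\mathbb R^4$, define

$$\varphi(\xi,z)=\frac{\xi^2}2+\frac12z^\top Q(\xi)z+\frac\kappa{10}\big(\xi+\langle v,z\rangle-3\kappa\big)_++3\kappa\big(\|z-\kappa v\|-\xi-3\kappa\big)_+.$$

Set $\varphi=+\infty$ outside the ball.

The two hinge terms are convex. Also $\|Q'\|=O(A^{-6})$ and $\|Q''\|=O(A^{-5})$, so $\|Q''\|\le1$ and $2\|Q'\|^2\le\mu$. The second derivative of the smooth part in direction $(s,\zeta)$ is thus at least

$$s^2/2-2\|Q'\||s|\|\zeta\|+\mu\|\zeta\|^2\ge0.$$

So $\varphi$ is convex.

Let $V(x)=\min_q\{\varphi(q)+\frac12\|x-q\|^2\}$ be its Moreau envelope. It is convex with 1-Lipschitz gradient. The minimizer $f(x)=x-\nabla V(x)$ is nonexpansive in $x$ and lies in $\mathbb B$. It is the unique $q$ with $x-q\in\partial\varphi(q)$. Substitution into this condition verifies three kinds of step.

- *Compute.* If $\|z\|\le\kappa$, then $f(2\alpha_i,z)=(\alpha_i,\Gamma_iz)$. Here $Q'(\alpha_i)=0$ and both hinges are inactive.
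- *Read.* Let $z$ be as in (C.1). If $F_K(a)=1$, both hinges are inactive and
$$f(14\kappa/3,z)=\big(7\kappa/3,\ z/(1+\mu)\big).$$
If $F_K(a)=0$, only the first hinge is active and
$$f(14\kappa/3,z)=\big(7\kappa/3-\kappa/20,\ (z-\kappa v/10)/(1+\mu)\big).$$
- *Reset.* If $X\in[-12\kappa,-11\kappa]$ and $\|z\|\le1.1\kappa$, then $f(X,z)=((X+3\kappa)/2,\ \kappa v)$. Only the second hinge is active, and the subgradient condition reduces to $\|z-(1+\mu)\kappa v\|\le3\kappa$.

**Step 4: the reduction.** Start from $x_0=(-11\kappa,0)$. An example $a$ is processed by a block of $\ell=JMn+2$ steps: one reset, the $JMn$ compute steps selected by $a$, and one read.

Each input before the last places the first coordinate at the value required for the next step. The last input is $-11\kappa-7\kappa/3$. All inputs lie in $[-1,1]$. The final output of the block is exactly

$$-11\kappa-\frac\kappa{20}\big(1-F_K(a)\big),$$

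and the state is ready for another reset. All inputs and all other outputs of the block depend only on $a$ and the previous label. They can be computed in polynomial time without the key.

Given labelled examples, we can therefore simulate the entire trajectory. We guess each label by rounding the learner's prediction at the end of its block. Every wrong guess costs the learner at least $(\kappa/40)^2$.

Suppose that the expected loss is $O(T^{1-\beta})$. Use $N=\ell^{\lceil2/\beta\rceil}$ blocks, so that $T=N\ell$ is polynomial in $\lambda$. The expected fraction of wrong guesses is $O(\ell T^{-\beta})=o(1)$. If the same simulation is run with independent uniform labels, this fraction concentrates at $1/2$. Testing whether it is below $1/4$ contradicts Assumption C.2.

For rollouts, use one block per episode, so that $H=\ell$. Since $1/2500<\kappa/40$, every wrong guess is a mistake. Run $\lambda$ times as many episodes as the assumed polynomial mistake bound. The same test gives a contradiction. ∎
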